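# The worst-case loss of zero-inventory plans for the static joint chance-constrained lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider static joint chance-constrained lot-sizing with finitely many scenarios, nonnegative costs and risk tolerance $\varepsilon$. Under a modified Wagner-Whitin condition, some optimal plan produces only when a protected scenario has run out of stock. Zhang, Gao and Luedtke built a shortest path formulation on this property. For every choice of unit production and holding costs, we give a closed formula for the worst-case relative loss of such plans, taken over all demands and setup costs. The formula also holds for their formulation with its variable fixing rule, and for the analogous plans under arbitrary capacities. Over all costs, the worst ratio to the optimum is exactly $\frac12\big(1+(1-\varepsilon)^{-1/2}\big)$, and it is attained under the classical Wagner-Whitin condition. We characterize the unit costs for which the uncapacitated formulation is always valid, with and without variable fixing. Without fixing, the constant capacity formulation is valid for all nonnegative costs. Finally, for concave production costs and convex holding costs, we show that the worst ratio of the best extreme plan to the optimum is the anarchy value known from selfish routing.

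**Mathematics Subject Classification** 90C11 · 90C15 · 90B30

## 1 Introduction

The uncapacitated lot-sizing problem asks for a cheapest schedule of setups and production that meets the demands of a finite horizon. With known demands, there is an optimal plan that produces only when the stock is empty [11]. This zero-inventory property holds for all concave costs [12], has a counterpart under capacities [5], and underlies the shortest path formulation of Eppen and Martin [4]. In the static stochastic lot-sizing (SLS) problem, the plan is fixed before demands are observed, and the probability of a shortage at any time in the horizon may not exceed $\varepsilon$.

This model goes back to Beraldi and Ruszczyński [1], who omitted holding costs. Gicquel and Cheng [6] applied the extended formulation of [8] to it, and Liu and Küçükyavuz [7] studied its polyhedral structure. The closest work to ours is that of Zhang, Gao and Luedtke [14]. They prove a zero-inventory property under a modified Wagner-Whitin condition, which appears earlier in [13] for a related model. From it they derive the formulations NE-SLS and, for constant capacities, NE-CCSLS. They report that NE-SLS usually finds the optimum when the condition fails, and ask whether a weaker assumption suffices. No bound on the error is given.

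We ask a quantitative question: *for given unit costs, how much can be lost by insisting on a zero-inventory plan?* Some loss is possible because scenarios that eventually run short still incur holding costs. This makes the expected holding cost convex rather than linear, even after the protected scenarios have been chosen.

The answer depends only on pairs of periods. Let $\alpha,h\ge0$ be the unit production and holding costs, and let $H_{ij}=h_i+\dots+h_{j-1}$. Call a pair $i<j$ critical if $(1-\varepsilon)H_{ij}<\alpha_j-\alpha_i<H_{ij}$. We prove that the largest possible loss, as a fraction of the cost of the best zero-inventory plan, is

$$
\max_{(i,j)\ \text{critical}}\ \frac{\big(\alpha_j-\alpha_i-(1-\varepsilon)H_{ij}\big)\big(H_{ij}-\alpha_j+\alpha_i\big)}{\varepsilon H_{ij}\,\alpha_j},
$$

and is zero if no pair is critical. Maximizing over costs gives the tight ratio $\frac12(1+(1-\varepsilon)^{-1/2})=1+\varepsilon/4+O(\varepsilon^2)$, whatever the horizon, the number of scenarios and the capacities. We also find the weakest assumption on unit costs under which NE-SLS is valid, which settles the question in [14].

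Worst-case bounds for zero-inventory plans are known in other settings. In particular, Chan, Muriel, Shen and Simchi-Levi [2] prove a ratio of $4/3$ for deterministic lot-sizing with a class of nonconcave ordering costs and linear holding costs. Here the difficulty lies in the holding costs, and we bound the loss separately for each cost vector. Our proof solves a deterministic problem with a randomly chosen linear holding rate. Its analysis uses lattice arguments in the style of Topkis [10] and a standard flow decomposition.

Section 2 gives the model and recalls NE-SLS. In Sect. 3 we determine the worst-case loss, and in Sect. 4 we characterize the validity of the formulations. Section 5 treats nonlinear costs, and Sect. 6 concludes.

**Notation.** For integers $a,b$, let $[a,b]=\{a,\dots,b\}$. The same brackets denote real intervals when the context is clear. We write $u^+=\max\{u,0\}$ and $\kappa=1-\varepsilon$, and $e_i$ is the $i$th unit vector. Capital letters denote cumulative production: $X_t=x_1+\dots+x_t$ and $X_0=0$.

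## 2 Formulations

### 2.1 SLS and regenerative plans

There are $T$ periods and a finite set $\Omega$ of scenarios. Scenario $\omega$ has probability $\pi_\omega>0$ and nonnegative demands, whose sum over periods $[1,t]$ is $D_{\omega t}$. Throughout, $\varepsilon\in(0,1)$, and the unit production costs $\alpha$, setup costs $\beta$ and holding costs $h$ are nonnegative. Define

$$
G_t(u)=\sum_{\omega\in\Omega}\pi_\omega(u-D_{\omega t})^+,\qquad f(x)=\alpha^\top x+\sum_{t=1}^T h_tG_t(X_t).
$$

Given capacities $C_t\in(0,\infty]$, and with $\infty\cdot0=0$, the problem is

$$
\begin{aligned}
v^*=\min\quad & f(x)+\beta^\top y\\
& X_t\ge D_{\omega t}(1-z_\omega), && t\in[1,T],\ \omega\in\Omega,\\
& \textstyle\sum_{\omega\in\Omega}\pi_\omega z_\omega\le\varepsilon,\\
& 0\le x_t\le C_ty_t, && t\in[1,T],\\
& y\in\{0,1\}^T,\quad z\in\{0,1\}^\Omega .
\end{aligned}
$$

As in [14], we call this problem SCLS in general, SLS if all capacities are infinite, and CCSLS if they are finite and equal. We consider only feasible instances.

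Fix a feasible pair $(y,z)$. The scenarios with $z_\omega=0$ are *protected*. Let $R_t$ be their largest cumulative demand in period $t$, with $R_0=0$. The sequence $R$ is nondecreasing. Replacing each $X_t$ by $\min\{X_t,R_T\}$ increases no $x_t$ and no $X_t$, so we may restrict $x$ to the polytope

$$
P(y,z)=\{x:\ 0\le x_t\le C_ty_t,\ X_t\ge R_t\ \text{ for } t\in[1,T],\ X_T=R_T\}.
$$

On this polytope $x_t\le R_T-R_{t-1}$, so the big-$M$ bounds of [14] hold automatically. Since the protected scenarios have probability at least $\kappa$,

$$
\kappa(u'-u)\le G_t(u')-G_t(u)\le u'-u\qquad\text{for } R_t\le u\le u'. \tag{1}
$$

**Definition 1** Let $x\in P(y,z)$. A period $t\in[0,T]$ is a *regeneration point* if $X_t=R_t$. A period $t\ge1$ is *fractional* if $0<x_t<C_t$. The plan $x$ is *regenerative* if, for any consecutive regeneration points $r<r'$, at most one period of $[r+1,r']$ is fractional. We let $v^{\mathrm R}$ be the least value of $f(x)+\beta^\top y$ over all feasible $(y,z)$ and regenerative $x\in P(y,z)$.

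These are the plans of [14, Lemma 3]. Note that if $r$ is a regeneration point and $x_{r+1}=0$, then $r+1$ is also a regeneration point. In SLS, a regenerative plan therefore has $X_{t-1}=R_{t-1}$ whenever $x_t>0$. This is the zero-inventory property of [14, Lemma 1].

The next observation is classical [5].

**Lemma 1** *Every vertex of $P(y,z)$ is regenerative.*

*Proof* Suppose $i<j$ are fractional and $X_t>R_t$ for all $t\in[i,j-1]$. Then $x\pm\eta(e_i-e_j)\in P(y,z)$ for small $\eta>0$, so $x$ is not a vertex. □

It is shown in [14] that $v^{\mathrm R}=v^*$ under the modified Wagner-Whitin condition

$$
\alpha_t+\kappa h_t\ge\alpha_{t+1},\qquad t\in[1,T-1]. \tag{2}
$$

Although (2) is described there as a relaxation of the classical condition $\alpha_t+h_t\ge\alpha_{t+1}$, it is the stronger of the two, as noted in [13]. We assume neither.

### 2.2 The formulation NE-SLS

We need only the integer solutions of NE-SLS [14, (30)–(38)], which we now describe. For each period $t$, rank the scenarios $\sigma^t_1,\sigma^t_2,\dots$ by nonincreasing $D_{\omega t}$. A solution consists of a binary $z$ with $\sum_\omega\pi_\omega z_\omega\le\varepsilon$, a plan $x\ge0$, and a partition of $[1,T]$ into intervals called *subplans*. Each subplan $[i,t]$ satisfies the following.

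- It has a setup in period $i$ and produces only in that period.
- It has an *end scenario* $\omega$ with $X_t=D_{\omega t}$.
- All scenarios ranked ahead of $\omega$ in period $t$ have $z$-value 1.

As is customary for shortest path formulations, we charge no setup to a first subplan that produces nothing. This convention has no effect if all first-period demands are positive.

The variable fixing rule of [14, Lemma 2] deletes some subplans. Consider a subplan $[i,t]$ with end scenario $\omega$ that follows a subplan with end scenario $\omega'$. It is deleted in either of two cases:

- the scenarios ranked ahead of $\omega'$ in period $i-1$ or ahead of $\omega$ in period $t$ have total probability greater than $\varepsilon$;
- $D_{\omega,i-1}>D_{\omega',i-1}$ or $D_{\omega't}>D_{\omega t}$.

We call the result *reduced NE-SLS*. The optimal values of NE-SLS and reduced NE-SLS are denoted by $v^{\mathrm{NE}}$ and $v^{\mathrm{RNE}}$.

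Every solution of NE-SLS meets all demands of its protected scenarios. Conversely, a regenerative plan splits into subplans at its production periods, and we may take the highest ranked protected scenario as the end scenario of each. The fixing rule deletes none of these subplans. Hence, for every SLS instance,

$$
v^*\le v^{\mathrm{NE}}\le v^{\mathrm{RNE}}\le v^{\mathrm R}. \tag{3}
$$

**Example 1** Let $T=2$, $\varepsilon=0.19$, $\alpha=(0,9)$, $h=(10,0)$ and $\beta=0$. The demands are $(0,19)$ with probability $0.81$ and $(10,100)$ with probability $0.19$. Protecting the second scenario costs at least $891$. If only the first is protected, the regenerative plans are $(19,0)$ and $(0,19)$, and both cost $171$. The plan $(10,9)$ costs $162$. It is feasible in NE-SLS but is removed by the fixing rule. Thus, when (2) fails, the two versions of the formulation must be distinguished.

## 3 The worst-case loss for given costs

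For $i\le j$ let $H_{ij}=\sum_{t=i}^{j-1}h_t$. For $i<j$ let

$$
A_{ij}=\alpha_j-\alpha_i-\kappa H_{ij},\qquad B_{ij}=H_{ij}-\alpha_j+\alpha_i ,
$$

so that $A_{ij}+B_{ij}=\varepsilon H_{ij}$.

**Definition 2** A pair $i<j$ is *critical* if $A_{ij}>0$ and $B_{ij}>0$. For a critical pair, let

$$
\gamma_{ij}=\frac{A_{ij}B_{ij}}{\varepsilon H_{ij}\,\alpha_j}.
$$

For $S\subseteq[1,T]$, let $\gamma(S)$ be the largest $\gamma_{ij}$ over critical pairs in $S$, or $0$ if there are none. Let $\gamma=\gamma([1,T])$.

A critical pair has $0<A_{ij}\le\alpha_j$ and $0<B_{ij}<\varepsilon H_{ij}$. Hence $0\le\gamma<1$.

### 3.1 An upper bound

Fix a feasible pair $(y,z)$ of an SCLS instance. Write $P=P(y,z)$ and $S=\{t:y_t=1\}$, and set

$$
\rho=\frac1{1-\gamma(S)},\qquad b=\kappa+\frac{\varepsilon}{\rho}\le1 .
$$

We compare $f$ with the linear costs

$$
L_\theta(x)=\alpha^\top x+\theta W(x),\qquad\text{where } W(x)=\sum_{t=1}^Th_t(X_t-R_t).
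$$

The function $\Psi(\theta)=\min_{x\in P}L_\theta(x)$ is concave and piecewise linear. Choose minimizing vertices $x^\theta$ that are piecewise constant in $\theta$. Then $\Psi'(\theta)=W(x^\theta)$ for all but finitely many $\theta$.

We will show that $x^\theta$ is a good plan on average when $\theta$ is uniformly distributed on $[\kappa,b]$. Expectations in this subsection refer to that distribution. For a continuous piecewise linear function $\psi$, define

$$
\Lambda(\psi)=\mathbb E\big[\psi(\theta)-(\theta-\kappa)\psi'(\theta)\big]-\rho\psi(\kappa)
=2\,\mathbb E\,\psi(\theta)-\psi(b)-\rho\psi(\kappa). \tag{4}
$$

The second equality follows by integration by parts.

For $x,x'\in P$, let $x\vee x'$ and $x\wedge x'$ be the plans with cumulative production $\max\{X_t,X'_t\}$ and $\min\{X_t,X'_t\}$. In each period, their production lies between $x_t$ and $x'_t$. Both plans therefore belong to $P$, and

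$$
L_\theta(x\vee x')+L_\theta(x\wedge x')=L_\theta(x)+L_\theta(x'). \tag{5}
$$

The first lemma bounds the error in terms of $\Psi$ alone.

**Lemma 2** *For every $x\in P$, we have $\mathbb E f(x^\theta)\le\rho f(x)+\Lambda(\Psi)$.*

*Proof* Let $U(\theta)=\sum_th_t(X^\theta_t-X_t)^+$. By (1),

$$
G_t(u')-G_t(u)\le\kappa(u'-u)+\varepsilon(u'-u)^+\qquad\text{for all } u,u'\ge R_t .
$$

Hence

$$
f(x^\theta)\le f(x)+L_\kappa(x^\theta)-L_\kappa(x)+\varepsilon U(\theta). \tag{6}
$$

To bound $U$, define

$$
\Phi(\theta)=\min\{L_\theta(x')-L_\theta(x):\ x'\in P,\ X'_t\ge X_t\text{ for all }t\}.
$$

This function is concave and piecewise linear. It satisfies $\Phi(b)\le0$ and $\Phi(\kappa)\ge\Psi(\kappa)-L_\kappa(x)$.

Suppose $x'$ attains $\Phi(\theta)$. Since $L_\theta(x'\wedge x^\theta)\ge L_\theta(x^\theta)$, equation (5) shows that $x''=x'\vee x^\theta$ attains it as well. Moreover, $X''_t\ge\max\{X_t,X_t^\theta\}$ for all $t$. Thus, wherever $\Phi$ is differentiable,

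$$
\Phi'(\theta)=W(x'')-W(x)\ge U(\theta).
$$

The density of $\theta$ is $\rho/\varepsilon$, so

$$
\varepsilon\,\mathbb E\,U(\theta)=\rho\int_\kappa^bU(\theta)\,d\theta\le\rho\big(\Phi(b)-\Phi(\kappa)\big)\le\rho\big(L_\kappa(x)-\Psi(\kappa)\big).
$$

Also, $L_\kappa(x^\theta)=\Psi(\theta)-(\theta-\kappa)\Psi'(\theta)$ for all but finitely many $\theta$. Taking expectations in (6) gives

$$
\mathbb E f(x^\theta)\le f(x)+(\rho-1)L_\kappa(x)+\Lambda(\Psi).
$$

Finally, (1) and $G_t(R_t)\ge0$ imply $L_\kappa(x)\le f(x)$. □

Next we bound $\Psi$ by a sum of two-period functions $\psi_{ij}(\theta)=\min\{\alpha_i+\theta H_{ij},\ \alpha_j\}$.

**Lemma 3** *There are numbers $c_0,c_1\ge0$ and $\mu_{ij}\ge0$, for $i<j$ in $S$, such that*

$$
\Psi(\theta)\le\bar\Psi(\theta):=c_0+c_1\theta+\sum_{i<j}\mu_{ij}\psi_{ij}(\theta)\qquad\text{for }\kappa\le\theta\le b,
$$

*with equality at $\theta=\kappa$ and at $\theta=b$.*

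*Proof* Let $\bar x=x^\kappa\vee x^b$. By (5) and $W(x^b)\ge W(x^\kappa\wedge x^b)$,

$$
L_\kappa(\bar x)-L_\kappa(x^\kappa)=L_\kappa(x^b)-L_\kappa(x^\kappa\wedge x^b)\le L_b(x^b)-L_b(x^\kappa\wedge x^b)\le0 .
$$

So $\bar x$ minimizes $L_\kappa$ over $P$.

The vector $\bar x-x^b$ has nonnegative partial sums and total zero. Scan the periods in order, and match each negative entry with unused parts of earlier positive entries. This gives

$$
\bar x-x^b=\sum_{i<j}\mu_{ij}(e_i-e_j),\qquad \mu\ge0,
$$

where $\mu_{ij}>0$ only if $\bar x_i>x^b_i$ and $\bar x_j<x^b_j$. In particular, only periods of $S$ occur, and $\sum_i\mu_{ij}\le x^b_j$ for every $j$.

For any set $K$ of pairs, let $x(K)=x^b+\sum_{(i,j)\in K}\mu_{ij}(e_i-e_j)$. Its production in period $t$ lies between $x^b_t$ and $\bar x_t$. Its cumulative production is at least that of $x^b$, with the same total. Hence $x(K)\in P$, and

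$$
\Psi(\theta)\le\min_KL_\theta(x(K))=L_\theta(x^b)+\sum_{i<j}\mu_{ij}\big(\psi_{ij}(\theta)-\alpha_j\big).
$$

The right-hand side has the required form, with

$$
c_0=\sum_j\alpha_j\Big(x^b_j-\sum_i\mu_{ij}\Big)\ge0,\qquad c_1=W(x^b)\ge0 .
$$

Both $\bar x$ and $x^b$ are among the plans $x(K)$, which gives equality at $\kappa$ and at $b$. □

**Theorem 1** *Let $(y,z)$ be feasible for an SCLS instance, and let $S=\{t:y_t=1\}$. For every $x\in P(y,z)$ there is a vertex $\hat x$ of $P(y,z)$ with*

$$
(1-\gamma(S))\,f(\hat x)\le f(x).
$$

*In particular, $(1-\gamma(S))\,v^{\mathrm R}\le v^*$ whenever $S$ is the set of setup periods of an optimal solution.*

*Proof* By Lemma 2, it suffices to show that $\Lambda(\Psi)\le0$. Lemma 3 and the second expression in (4) give $\Lambda(\Psi)\le\Lambda(\bar\Psi)$. Since $\Lambda$ is linear, we may treat the terms of $\bar\Psi$ separately.

If $\psi$ is affine and nonnegative on $[\kappa,b]$, then $\Lambda(\psi)=(1-\rho)\psi(\kappa)\le0$. This covers $c_0+c_1\theta$ and every $\psi_{ij}$ that has no breakpoint strictly between $\kappa$ and $b$.

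Now suppose that $\psi_{ij}$ has a breakpoint $\tau=(\alpha_j-\alpha_i)/H_{ij}$ with $\kappa<\tau<b$. Since $b\le1$, the pair $(i,j)$ is critical. The quantity $\psi_{ij}(\theta)-(\theta-\kappa)\psi_{ij}'(\theta)$ equals $\alpha_j-A_{ij}$ for $\theta<\tau$ and $\alpha_j$ for $\theta>\tau$. The event $\theta<\tau$ has probability $\rho A_{ij}/(\varepsilon H_{ij})$. Therefore

$$
\begin{aligned}
\Lambda(\psi_{ij})&=\alpha_j-\frac{\rho A_{ij}^2}{\varepsilon H_{ij}}-\rho(\alpha_j-A_{ij})\\
&=\rho\left(\frac{A_{ij}B_{ij}}{\varepsilon H_{ij}}-\Big(1-\frac1\rho\Big)\alpha_j\right)
=\rho\,\alpha_j\big(\gamma_{ij}-\gamma(S)\big)\le0 .
\end{aligned}
$$

This proves the first claim. The second follows from Lemma 1 and $\beta^\top y\ge0$. □

### 3.2 Matching instances

Two scenarios suffice to attain the bound.

**Lemma 4** *Fix $(\alpha,h,\varepsilon)$ and a critical pair $(i,j)$. In each of the following cases, there are setup costs and two demand scenarios for which the SLS instance has the stated properties.*

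1. *In all cases: $v^{\mathrm{RNE}}=v^{\mathrm R}=\alpha_j$ and $v^*\le(1-\gamma_{ij})\alpha_j$.*
2. *If $H_{i,j-1}>0$: $v^{\mathrm{NE}}=\alpha_j>v^*$.*
3. *If $h_{j-1}=0$: $v^{\mathrm{NE}}=\alpha_j$ and $v^*\le(1-\gamma_{ij})\alpha_j$.*

*Proof* Write $H,A,B$ for $H_{ij},A_{ij},B_{ij}$. Suppose that $\ell\in\{j-1,j\}$ and $p\in(0,\varepsilon]$ satisfy

$$
0<pH-B<pH_{i\ell}. \tag{7}
$$

Define $a\in(0,1)$ by $pH_{i\ell}(1-a)=pH-B$, and let $N$ be large. Scenario 1 has probability $1-p$ and demand $1$ in period $j$. Scenario 2 has probability $p$, demand $a$ in period $i$ and demand $N$ in period $\ell$. All other demands are zero. Setups cost $0$ in periods $i$ and $j$, and $N$ elsewhere.

For $0\le u\le1$, the plan $ue_i+(1-u)e_j$ is feasible with only scenario 1 protected. Its cost is

$$
g(u)=\alpha_j-(pH-B)u+pH_{i\ell}(u-a)^+ .
$$

Thus $g(0)=g(1)=\alpha_j$. The plan with $u=0$ is regenerative, so

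$$
v^{\mathrm R}\le\alpha_j,\qquad v^*\le g(a)=\alpha_j-(pH-B)a<\alpha_j .
$$

Consider a solution of NE-SLS that costs less than $\alpha_j$. For large $N$, it has no setups outside $\{i,j\}$. Each unit produced in period $i$ costs at least $\alpha_i+(1-p)H>0$, and each unit produced in period $j$ costs at least $\alpha_j>0$. For large $N$, total production therefore cannot be $D_{2T}=a+N$, so it is $D_{1T}=1$. The plan is then $ue_i+(1-u)e_j$ with $0<u<1$. Since $D_{1,j-1}=0$, the following must hold.

(∗) A subplan ends in period $j-1$ with end scenario 2 and $D_{2,j-1}=u<1$. It is followed by the subplan $[j,T]$ with end scenario 1.

For part 1, take $\ell=j$ and $p=\varepsilon$. Then $pH-B=A$, so (7) holds, $a=B/(\varepsilon H)$ and $g(a)=(1-\gamma_{ij})\alpha_j$. The fixing rule deletes the subplan $[j,T]$ in (∗), because $D_{2T}>D_{1T}$. Hence $v^{\mathrm{RNE}}\ge\alpha_j$, and (3) gives the claim.

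For parts 2 and 3, take $\ell=j-1$. Then $D_{2,j-1}=a+N>1$, so (∗) is impossible and $v^{\mathrm{NE}}=\alpha_j$. It remains to choose $p$. Condition (7) now reads $ph_{j-1}<B<pH$. In part 2 we have $h_{j-1}<H$ and $B/H<\varepsilon$, so any $p$ slightly above $B/H$ will do. In part 3 we take $p=\varepsilon$, which again gives $g(a)=(1-\gamma_{ij})\alpha_j$. □

**Theorem 2** *Fix $(\alpha,h,\varepsilon)$. For all setup costs, capacities and finite demand distributions,*

$$
v^{\mathrm R}-v^*\le\gamma\,v^{\mathrm R}.
$$

*For all SLS instances, also $v^{\mathrm{RNE}}-v^*\le\gamma\,v^{\mathrm{RNE}}$. If $\gamma>0$, both bounds hold with equality for an SLS instance with two scenarios and $v^*>0$.*

*Proof* The bounds follow from Theorem 1, (3) and $\gamma(S)\le\gamma$. For equality, apply part 1 of Lemma 4 to a pair with $\gamma_{ij}=\gamma$. □

### 3.3 A bound in terms of the risk tolerance

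**Corollary 1** *Every SCLS instance satisfies*

$$
v^{\mathrm R}\le\frac12\left(1+\frac1{\sqrt{1-\varepsilon}}\right)v^* .
$$

*For SLS, the same bound holds for $v^{\mathrm{NE}}$ and $v^{\mathrm{RNE}}$. For every $\varepsilon$, all three bounds are attained by an SLS instance with three periods, two scenarios and $v^*>0$ that satisfies the classical Wagner-Whitin condition.*

*Proof* For a critical pair, let $\tau=(\alpha_j-\alpha_i)/H_{ij}$. Since $\alpha_j\ge\tau H_{ij}$,

$$
\gamma_{ij}\le\frac{(\tau-\kappa)(1-\tau)}{\varepsilon\tau}=\frac{1+\kappa-\tau-\kappa/\tau}{1-\kappa}\le\frac{1-\sqrt\kappa}{1+\sqrt\kappa}=:\gamma_\varepsilon . \tag{8}
$$

We have $1/(1-\gamma_\varepsilon)=\frac12(1+\kappa^{-1/2})$, so Theorem 2 and (3) give the bounds.

For tightness, let $h=(1,0,0)$ and $\alpha=(0,\sqrt\kappa,\sqrt\kappa)$. Then $\alpha_t+h_t\ge\alpha_{t+1}$ for $t=1,2$, and $\gamma_{13}=\gamma_\varepsilon$. Since $h_2=0$, part 3 of Lemma 4 applies. □

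For $\varepsilon=0.1$, the best regenerative plan thus costs at most $2.71\%$ more than the optimum.

**Remark 1** The random cost coefficients in [14, Sect. 5] have $h_t=10$ and integer $\alpha_t\in[81,119]$. For $\varepsilon=0.1$, a pair is critical exactly when

$$
(j-i,\ \alpha_j-\alpha_i)\in\{(2,19),(3,28),(3,29),(4,37),(4,38)\},
$$

and $\gamma\le1/119$. For $\varepsilon=0.05$, only $(3,29)$ remains, and $\gamma\le1/330$. By Theorem 1, there is no loss at all unless every optimal solution has setups in both periods of some critical pair. This helps to explain the agreement reported in [14, Remark 1].

## 4 Validity of the extended formulations

We say that a formulation is *valid for* $(\alpha,h,\varepsilon)$ if its optimal value is $v^*$ for all setup costs and all finite demand distributions.

### 4.1 The uncapacitated case

Condition (2) says that $A_{ij}\le0$ for every pair. The next result shows that large price increases are harmless as well.

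**Theorem 3** *Fix $(\alpha,h,\varepsilon)$.*

1. *Reduced NE-SLS is valid if and only if no pair is critical.*
2. *NE-SLS is valid if and only if every critical pair $(i,j)$ has $H_{i,j-1}=0$. For positive holding costs, this means that every critical pair has $j=i+1$.*

*Proof* Part 1 follows from Theorem 2, and necessity in part 2 follows from Lemma 4.

For sufficiency, take $(y,z)$ from an optimal solution. Among the minimizers of $f$ on $P(y,z)$, choose $x$ with the fewest positive entries and, subject to this, with $\sum_tX_t$ smallest. Let $i<j$ be consecutive production periods, and let $u=X_i=\dots=X_{j-1}$. We claim that $u=D_{\omega,j-1}$ for some $\omega$.

Suppose not. Then $u>R_{j-1}$. With the other cumulative levels fixed, $u$ can vary between $\max\{X_{i-1},R_{j-1}\}$ and $X_j$, and its current value is interior to this range. By (1), the slope of $f$ in $u$ lies between $-A_{ij}$ and $B_{ij}$. There are three cases.

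- If $B_{ij}\le0$, raising $u$ to $X_j$ removes a production period without increasing the cost.
- If $A_{ij}\le0$, lowering $u$ slightly does not increase the cost.
- If $(i,j)$ is critical, then $H_{i,j-1}=0$. Since $G_{j-1}$ is affine near $u$, so is the cost. By optimality it is constant near $u$, so we may again lower $u$.

Each case contradicts the choice of $x$, which proves the claim.

Now remove unused setups, and start a subplan in period 1 and in each production period. Every subplan ends in a period $t$ with $X_t=D_{\omega t}$ for some $\omega$. Indeed, the last subplan and a first subplan without production end with $X_t=R_t$, and the claim covers all others. Take the highest ranked such $\omega$ as the end scenario. The scenarios ahead of it have cumulative demand above $X_t$, so their $z$-values are 1. This is a solution of NE-SLS with cost $v^*$. □

### 4.2 The constant capacity case

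Let $C_t=C<\infty$ for all $t$. We first describe the integer solutions of NE-CCSLS [14, (39)–(51)], without variable fixing.

A solution has a binary $z$ with $\sum_\omega\pi_\omega z_\omega\le\varepsilon$. It selects one scenario in every period $p$, and all scenarios ranked ahead of it in that period must have $z$-value 1. Let $Q_p$ be the cumulative demand of the selected scenario in period $p$, and let $Q_0=0$. The horizon is partitioned into subplans. In a subplan $[i,t]$, every setup produces either $C$ or $r$, where $r$ is the remainder of $Q_t-Q_{i-1}$ modulo $C$. Let $n_p$ count the setups in $[i,p]$, and let $n'_p$ count those that produce $C$. These numbers must satisfy

$$
n_p\ge\left\lceil\frac{Q_p-Q_{i-1}}C\right\rceil,\qquad n'_p\ge\left\lceil\frac{Q_p-Q_{i-1}-r}C\right\rceil,\qquad p\in[i,t], \tag{9}
$$

with equality for $p=t$.

Validity is proved under condition (2) in [14, Proposition 2]. However, a subplan of NE-CCSLS need not begin with a setup, and this freedom makes the condition unnecessary.

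**Proposition 1** *Without variable fixing, NE-CCSLS is valid for CCSLS for all nonnegative costs.*

*Proof* First consider a solution of NE-CCSLS. The equalities in (9) give $X_t=Q_t$ at the end of each subplan. Within a subplan, the first inequality gives $X_p\ge Q_p$ if $n_p=n'_p$, and the second gives it if $n_p>n'_p$. Hence the solution is feasible for CCSLS, as observed in [14].

Conversely, take $(y,z)$ from an optimal solution. Choose a minimizer $x$ of $f$ on $P(y,z)$ with $\sum_tX_t$ smallest, and remove unused setups. In each period $p$, select the highest ranked scenario whose cumulative demand is at most $X_p$. The scenarios ahead of it have $z$-value 1. End a subplan whenever $X_p=Q_p$, which includes $p=T$.

In any other period, $X_p$ differs from every $D_{\omega p}$. Thus $X_p>R_p$ and $G_p$ is affine near $X_p$. If a subplan contained two fractional periods, a small amount of production could be moved between them in either direction, and the cost would be affine in that amount. By optimality the cost would be constant, and delaying production would reduce $\sum_tX_t$. This is a contradiction.

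Each subplan therefore consists of full batches and, if $r>0$, exactly one batch of size $r$. This gives equality in (9) for $p=t$. The remaining inequalities follow from

$$
Q_p-Q_{i-1}\le X_p-X_{i-1}\le\min\{Cn_p,\ Cn'_p+r\}. \qquad\square
$$

## 5 Concave production costs and convex holding costs

The constant in Corollary 1 is a special case of a bound for deterministic lot-sizing with nonlinear costs. We prove this bound by a different argument.

Let $0=R_0\le R_1\le\dots\le R_T$ and $C_t\in[0,\infty]$, and let

$$
P=\{x:\ 0\le x_t\le C_t,\ X_t\ge R_t\ \text{ for } t\in[1,T],\ X_T=R_T\}.
$$

Write $\delta_t=R_t-R_{t-1}$ for the demand and $s_t=X_t-R_t$ for the stock. The cost of a plan is

$$
c(x)=\sum_{t=1}^T\big(c_t(x_t)+F_t(s_t)\big).
$$

Here $c_t$ and $F_t$ are finite nondecreasing functions on $[0,\infty)$ that vanish at $0$. Each $c_t$ is concave, possibly with a fixed charge, and each $F_t$ is convex. For such a convex function $F$, define

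$$
\Gamma(F)=\sup\left\{\frac ar-\frac{F(a)}{F(r)}:\ 0\le a\le r,\ F(r)>0\right\},
$$

with $\Gamma(F)=0$ if $F$ is identically zero.

This quantity is known from selfish routing. It is the parameter that Correa, Schulz and Stier-Moses [3] associate with the latency function $F(a)/a$, and $1/(1-\Gamma(F))$ is Roughgarden's anarchy value [9] of that function. The tight instance below is a lot-sizing version of Pigou's two-link example used in that literature.

**Theorem 4** *Suppose $\Gamma=\max_t\Gamma(F_t)<1$. For every $x\in P$ there is a vertex $\hat x$ of $P$ with*

$$
(1-\Gamma)\,c(\hat x)\le c(x).
$$

*For any given nonzero holding cost function $F$, used in every period, the constant $\Gamma(F)$ cannot be reduced. This holds already for $T=2$, linear production costs and infinite capacities.*

*Proof* Let $\rho=1/(1-\Gamma)$. We first delay production as far as possible while allowing each lot to grow by the factor $\rho$. Set $s'_T=0$ and, for $t=T,\dots,1$,

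$$
x'_t=\min\{\rho x_t,\ C_t,\ s'_t+\delta_t\},\qquad s'_{t-1}=s'_t+\delta_t-x'_t .
$$

Then $s'_{t-1}\ge0$. If $s'_{t-1}>0$, then $x'_t=\min\{\rho x_t,C_t\}\ge x_t$. Backward induction therefore gives $s'_t\le s_t$ for all $t$. In particular $s'_0=0$, so $x'\in P$ and its stock vector is $s'$.

Write $x'$ as the mean of a random vertex $\hat x$ of $P$, with stock vector $\hat s$. Every constraint that is tight at $x'$ is tight at $\hat x$ with probability one. By concavity and monotonicity,

$$
\mathbb E\,c_t(\hat x_t)\le c_t(x'_t)\le c_t(\rho x_t)\le\rho\,c_t(x_t).
$$

We next show that $\mathbb E F_t(\hat s_t)\le\rho F_t(s_t)$. This is clear if $s'_t=0$. Otherwise, let $t'>t$ be the first later period with $s'_{t'}=0$. Let $K=\{k\in[t+1,t']:x'_k=C_k\}$, and put

$$
r=\sum_{k=t+1}^{t'}\delta_k-\sum_{k\in K}C_k,\qquad w=\sum_{k\in[t+1,t']\setminus K}x_k .
$$

For $k\in[t+1,t']\setminus K$ we have $s'_{k-1}>0$, and hence $x'_k=\rho x_k$. The stock balances of $x'$, $x$ and $\hat x$ over $[t+1,t']$ now give

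$$
s'_t=r-\rho w>0,\qquad s_t\ge r-w>0,\qquad 0\le\hat s_t\le r .
$$

The last bound uses $\hat s_{t'}=0$ and $\hat x_k=C_k$ for $k\in K$. By convexity and the definition of $\Gamma$,

$$
\mathbb E F_t(\hat s_t)\le\frac{r-\rho w}{r}F_t(r)=\rho\left(\frac{r-w}r-\Gamma\right)F_t(r)\le\rho F_t(r-w)\le\rho F_t(s_t).
$$

Summing over $t$ gives $\mathbb E\,c(\hat x)\le\rho\,c(x)$, which proves the bound.

For tightness, choose $r$ with $F(r)>0$. Let the demands be $(0,r)$, and let the unit production costs be $(0,F(r)/r)$. Both vertices of $P$ cost $F(r)$, while the plan $(a,r-a)$ costs

$$
F(r)\left(1-\frac ar+\frac{F(a)}{F(r)}\right).
$$

Taking the supremum of the relative loss over $a$ and $r$ gives $\Gamma(F)$. □

For quadratic holding costs, $\Gamma=1/4$ and the tight ratio is $4/3$.

**Corollary 2** *The bound on $v^{\mathrm R}$ in Corollary 1 remains true if each $\alpha_tx_t$ is replaced by a nondecreasing concave function of $x_t$ that vanishes at $0$.*

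*Proof* Take $(y,z)$ from an optimal solution, and let $F_t(a)=h_t\big(G_t(R_t+a)-G_t(R_t)\big)$. On $P(y,z)$, the objective is $c(x)$ plus a nonnegative constant. Suppose $h_t>0$, let $0\le a\le r$ with $r>0$, and put $\lambda=a/r$ and $\tau=1-\varepsilon\lambda$. By (1),

$$
\frac{F_t(a)}{F_t(r)}\ge\frac{\kappa\lambda}{\kappa\lambda+1-\lambda}=\frac{\kappa\lambda}{\tau}.
$$

Since $\lambda-\kappa\lambda/\tau=(\tau-\kappa)(1-\tau)/(\varepsilon\tau)$, the last inequality in (8) gives $\Gamma(F_t)\le\gamma_\varepsilon$. The claim follows from Theorem 4 and Lemma 1. □

## 6 Conclusions

With linear unit costs, regenerative plans can fail to be optimal only when the price increase between two setup periods lies strictly between $1-\varepsilon$ times the intervening holding cost and that full holding cost. The worst such pair determines the worst-case loss over the whole horizon.

Two questions remain. For NE-SLS without variable fixing, we have determined when the loss is zero and how large it can be over all costs, but not its exact value for every cost vector. Also, all of our results concern integer optimal values. It would be useful to know whether the absence of critical pairs can be exploited to strengthen the linear programming relaxations.
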